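# Monotone nonparametric regression for many variables: a computational threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a regression function of $d$ independent uniform predictors which has interactions of a fixed order $k$ and a bounded Sobolev norm. The response has a bounded fourth moment. Without shape restrictions, estimation to a small fixed $L^2$-error requires a sample size of order $d^k$. If the function is monotone in each argument, we show that $O(d^{\lceil k/2\rceil}\log d)$ observations suffice for an estimate which treats one coordinate at a time and is computed in polynomial time. For $k\ge3$ the exponent $\lceil k/2\rceil$ cannot be lowered, in two senses. First, it is necessary for all estimates of polylogarithmic degree in the responses, if the error distribution may depend on the predictors. Secondly, in the Gaussian sequence version of the model it is sufficient and, under the hypergraphic planted clique conjecture, necessary for polynomial time. The obstruction is computational, since the functions used for the lower bounds can be estimated by exhaustive search from $O(d\log d)$ observations.

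AMS Subject Classification: 62G08, 62C20, 68Q17
Keywords and Phrases: multivariate isotonic regression, interaction models, curse of dimensionality, nonnegative polynomials, computational lower bounds

## 1 Introduction

When a response $Z$ is related to many explanatory variables $X=(X^1,\dots,X^d)$ by

$$(1.1)\qquad Z=m(X)+\varepsilon,\qquad E[\varepsilon\mid X]=0,$$

it is often known that most variables act monotonically. One would like to know how many observations this information saves, and whether the saving can be realized by a feasible computation.

For fixed $d$ the situation is well understood. Dette and Scheder (2006) isotonize a kernel estimate in one coordinate after the other. They prove that for a smooth and strictly monotone function the result is first order equivalent to the unconstrained estimate. Rearrangement never increases the $L^2$-error [see Chernozhukov et al. (2009)], and rates for isotonic least squares are also available [see Han et al. (2019)]. Dette and Scheder point to two difficulties which remain for many variables: the lack of good algorithms and the curse of dimensionality.

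Monotonicity alone leaves a sample size which is exponential in a power of $d$ [see Bshouty and Tamon (1996)]. It is therefore common to assume additivity [see Bacchetti (1989)] or interactions of a fixed order $k$ [see Stone (1994)]. The latter model still has about $d^k$ components.

For binary predictors, Eskenazis and Ivanisvili (2022) show that $O(\log d)$ observations suffice if a function of order $k$ is uniformly bounded. Such a function depends essentially on boundedly many variables [see Dinur et al. (2007)], so even the linear function $d^{-1/2}\sum_i x_i$ is excluded. Biau (2026) obtains minimax rates under a Sobolev constraint, including bounded monotone functions with logarithmically many active variables. Computational barriers in isotonic regression have been found when the ordering of the design is unknown [see Pananjady and Samworth (2022)].

In the present paper the ordering is known and all variables may contribute. We show that monotonicity reduces the exponent of $d$ from $k$ to $\lceil k/2\rceil$, at a computational cost of the same order as that of the unconstrained estimate. We also give two lower bounds with the same exponent.

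Section 2 describes the estimate and the property of monotone functions on which it rests. The upper and lower bounds are stated in Section 3. Section 4 presents the least favourable examples, and the proofs are collected in the Appendix.

## 2 A coordinatewise spectral estimate

A function has *order* $k$ if it is a sum of functions of at most $k$ arguments. Fix $k\ge1$, let $d\ge2$, and put

$$\kappa=\lceil k/2\rceil,\qquad s=\kappa-1 .$$

Let $F\subset\{1,\dots,d\}$ be a known, possibly empty, set of $d_0$ unrestricted coordinates. We denote by $\mathcal P$ the class of distributions of $(X,Z)$ with the following properties.

- $X$ is uniform on $[0,1]^d$, and $EZ^4\le1$.
- $m(x)=E[Z\mid X=x]$ has order $k$ and satisfies $\int|\nabla m|^2\le1$.
- For each $i\notin F$, the function $m$ is nondecreasing in $x_i$ or nonincreasing in $x_i$. The direction need not be known.

We observe $n$ independent copies $(X_t,Z_t)$. The norm of $L^2([0,1]^d)$ is $\|\cdot\|$, the Euclidean norm of an array is $|\cdot|$, and the operator norm is $\|\cdot\|_{op}$.

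Divide $[0,1]$ into $N$ equal cells, and let $1,\psi_1,\dots,\psi_{N-1}$ be an orthonormal basis of the corresponding step functions. Let $I=\{1,\dots,d\}\times\{1,\dots,N-1\}$. For $\alpha=(i,a)\in I$ put $\psi_\alpha(x)=\psi_a(x_i)$, and call $\alpha$ *constrained* if $i\notin F$. For $\beta=(\alpha_1,\dots,\alpha_j)$ put $\psi_\beta=\prod_l\psi_{\alpha_l}$ if the $j$ coordinates are distinct, and $\psi_\beta=0$ otherwise. The coefficients

$$T_j(g)=(\langle g,\psi_\beta\rangle)_{\beta\in I^j}$$

form a symmetric tensor of order $j$. We abbreviate $T_j=T_j(m)$.

The *sections* at a constrained index $\alpha$ are the tensors

$$(2.1)\qquad T_j(\alpha,\cdot)\quad(1\le j\le2s+1),\qquad\text{and, for even }k,\quad T_k(\alpha,\alpha',\cdot)\quad(\alpha'\in I).$$

All of them have order at most $2s$. For a tensor $U$ we write $U^{[c]}$ for the matrix whose rows are indexed by the first $c$ slots and whose columns are indexed by the others.

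Given spaces $V_c$ of tensors of order $c$, $1\le c\le s$, let $\mathcal S_j(V)$ be the span of all tensors of order $j$ which are tensor products of elements of these spaces, with the slots in any arrangement. We put $\mathcal S_0(V)=\mathbb R$.

The estimate depends on constants $N,K,L,M$ and is obtained in four steps.

- **Step 1** *(unconstrained estimates)*

  Truncate the responses to $[-K,K]$, with result $\tilde Z_t$, and split the sample into three parts of size $\lfloor n/3\rfloor$. For $h=1,2,3$ let $\hat T^{(h)}_j(\beta)$ be the mean of $\tilde Z_t\psi_\beta(X_t)$ over the $h$th part. This gives estimates $\hat U^{(h)}$ of every section $U$.

- **Step 2** *(selection of partners, only for even $k$)*

  For each constrained $\alpha$, let $J_\alpha$ consist of the $L$ indices $\alpha'$ with the largest values of $\langle\hat T^{(1)}_k(\alpha,\alpha',\cdot),\hat T^{(2)}_k(\alpha,\alpha',\cdot)\rangle$. Discard the sections $T_k(\alpha,\alpha',\cdot)$ with $\alpha'\notin J_\alpha$.

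- **Step 3** *(spectral step for each coordinate)*

  Let $U$ be a remaining section, of order $j$. For $1\le c\le\min(s,j)$ let $V_c$ be spanned by the $M$ leading left singular vectors of

  $$(2.2)\qquad \hat G_{U,c}=(\hat U^{(1)})^{[c]}\big((\hat U^{(2)})^{[c]}\big)^\top .$$

  Let $\check U$ be the orthogonal projection of $\hat U^{(3)}$ onto $\mathcal S_j(V)$.

- **Step 4** *(recombination)*

  For each product of at most $k$ basis functions in distinct coordinates, choose one of its constrained indices $\alpha$. Read its coefficient from the corresponding $\check U$ at $\alpha$. If $k$ is even and there are $k$ factors, use a second factor with index in $J_\alpha$, and take the coefficient $0$ if there is none. A product without constrained indices keeps its coefficient from $\hat T^{(3)}$. The resulting expansion is the estimate $\hat m$.

If fewer than $L$ indices or $M$ singular vectors exist, all of them are used. For $n\ge d^\kappa$ the procedure needs $O(nd^k)$ arithmetic operations, counting cubic cost for a singular value decomposition.

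Unfolding a noisy tensor as in (2.2) is a familiar device for low rank signals [see Richard and Montanari (2014) or Zhang and Xia (2018)]. Here no rank condition is assumed. The following result shows that monotonicity supplies one.

Let $\bar m$ be the average of $m$ over the $N^d$ cells, and let $E_i$ denote integration over $x_i$. For $\alpha=(i,a)$ put $v_\alpha=\|\bar m-E_i\bar m\|$, so that $\sum_\alpha v_\alpha^2\le Nk$.

**Theorem 2.1.** *For every $\eta>0$ there is a constant $C_\eta$, depending only on $k$, $N$ and $\eta$, such that the following holds for every distribution in $\mathcal P$ and every constrained $\alpha$.*

*(a) If $U$ is a section at $\alpha$ of order $j\ge1$, and the $V_c$ are arbitrary spaces with orthogonal projections $\Pi_c$, then*

$$\operatorname{dist}(U,\mathcal S_j(V))\le\eta v_\alpha+C_\eta\max_{1\le c\le\min(s,j)}\|(1-\Pi_c)U^{[c]}\|_{op}.$$

*(b) If $k$ is even and $J\subset I$, then the restriction of $T_k(\alpha,\cdot)$ to $(I\setminus J)^{k-1}$ has norm at most*

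$$\eta v_\alpha+C_\eta\max_{\alpha'\notin J}|T_k(\alpha,\alpha',\cdot)| .$$

The idea is that an increment of $m$ in one coordinate is a function of order $k-1$ with constant sign. A part of it which cannot be factorized behaves like a Gaussian variable. A nonnegative polynomial cannot depend on such a variable only linearly, so the order of that part is at most $(k-1)/2$.

**Remark 2.2.** The estimate exploits monotonicity but need not be monotone itself. If $F=\emptyset$ and the directions are known, successive rearrangement makes it monotone without increasing its error [see Dette and Scheder (2006) and Chernozhukov et al. (2009)]. That additional step visits all $N^d$ cells and is not covered by our statements about running time.

## 3 Asymptotic theory

Our first result gives the sample size needed by the new estimate.

**Theorem 3.1.** *For every $k\ge1$ and $\epsilon>0$ there are constants $N,K,L,M$ and $C$, depending only on $k$ and $\epsilon$, such that*

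$$(3.1)\qquad n\ge C\,(d^{\kappa}\log d+d_0^{\,k})$$

*implies $\sup_{\mathcal P}E\|\hat m-m\|^2\le\epsilon$.*

The term $d_0^k$ is unavoidable. To see this, put $\varphi_S(x)=\prod_{i\in S}\sqrt3(2x_i-1)$, and for $d_0\ge k$ consider

$$c\binom{d_0}{k}^{-1/2}\sum_{S\subset F,\ |S|=k}\pm\varphi_S$$

with $\mathcal N(0,c^2)$ errors. For small $c=c(k)$ these distributions belong to $\mathcal P$. Assouad's lemma bounds the minimax risk away from zero as long as $n\le\binom{d_0}{k}$.

In particular, order $d^k$ observations are needed without monotonicity. On the other hand, (3.1) shows that $\sqrt d$ arguments may be left unrestricted at no cost.

We now turn to the exponent $\kappa$. An estimate has *degree* $D$ if it is a sum of $L^2$-valued terms, each of which depends on at most $D$ of the responses. The dependence on these responses, and on the whole design, is arbitrary. Linear smoothers have degree one, and polynomials in the responses have at most their usual degree. Polylogarithmic degree is a standard proxy for polynomial time [see Schramm and Wein (2022), and Brennan et al. (2021) for a similar samplewise notion].

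**Theorem 3.2.** *Let $k\ge3$. There are constants $c>0$ and $d_*$, depending only on $k$, with the following property. If $d\ge d_*$, $D\ge1$ and*

$$(3.2)\qquad n\le c\,D^{-k}\,d^{\,\kappa+(\kappa-1)/D},$$

*then every estimate $\tilde m$ of degree $D$ satisfies $\sup_{\mathcal P}E\|\tilde m-m\|^2\ge c$. This remains true if the supremum is restricted to strictly increasing polynomials $m$.*

For odd $k$, linear smoothers therefore need order $d^k$ observations even when the regression function is monotone. As the degree grows, the exponent in (3.2) falls to $\kappa$. For polylogarithmic $D$ and $F=\emptyset$, the bounds (3.1) and (3.2) differ by logarithmic factors only.

We do not claim that $\hat m$ itself has low degree. To compare upper and lower bounds within one class of procedures, consider the *Gaussian sequence model*. Here one observes

$$(3.3)\qquad \langle m,\psi_\beta\rangle+n^{-1/2}W_\beta$$

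once for each product of at most $k$ basis functions in distinct coordinates. The $W_\beta$ are independent standard normal, and $m$ ranges over the regression functions of $\mathcal P$. A procedure chooses $N$, at most polynomial in $d$, and returns estimated coefficients. Algorithms may use real arithmetic and normal and uniform random numbers.

The *hypergraphic planted clique conjecture* concerns the $r$-uniform random hypergraph on $v$ vertices with edge probability $1/2$. For each $\gamma>0$ it asserts that no polynomial time test detects a randomly planted clique of size at most $v^{1/2-\gamma}$ with a sum of error probabilities asymptotically below $1/2$ [see Zhang and Xia (2018) and Luo and Zhang (2020)].

**Theorem 3.3.** *In model (3.3), Theorem 3.1 holds for a polynomial time estimate.*

*Conversely, let $k\ge3$ and assume the hypergraphic planted clique conjecture for $r=2\kappa-1$. There is a constant $c=c(k)>0$ such that, for any fixed $\delta>0$ and $n\le d^{\kappa-\delta}$, no randomized polynomial time procedure has maximal risk at most $c$ for all large $d$.*

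**Remark 3.4.** The results concern the dependence on $d$ at a fixed accuracy. The constants in Theorems 2.1 and 3.1 come from a compactness argument and are not explicit.

In Theorem 3.2 the conditional distribution of the error depends on $X$. This prevents powers of the response from revealing additional information. We do not determine the threshold in the smaller random design model with errors independent of $X$.

## 4 Least favourable examples

Let $k\ge3$ and $r=2\kappa-1$, so that $r$ is odd and $3\le r\le k$. Constants in this section depend only on $k$.

**Example 4.1** *(hidden groups of variables).* Let $2r\le b\le\sqrt d$, $B=\lfloor d/(2b)\rfloor$ and $\lambda=B^{-1/2}$. Write $e_j$ for the elementary symmetric polynomials. For disjoint sets $A_1,\dots,A_B$ of $b$ coordinates define

$$h_A(\omega)=\binom br^{-1/2}e_r\big((\omega_i)_{i\in A}\big),\qquad g(\omega)=\frac{\Lambda}{\sqrt d}\sum_{i=1}^d\omega_i+\lambda\sum_{a=1}^Bh_{A_a}(\omega),$$

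$$(4.1)\qquad m(x)=c_0\,g(2x_1-1,\dots,2x_d-1).$$

For $b-1$ signs with sum $y$ we have $(j+1)e_{j+1}=ye_j-(b-j)e_{j-1}$. Hence $b^{-(r-1)/2}e_{r-1}$ is a polynomial in $y/\sqrt b$ of even degree, with leading coefficient $1/(r-1)!$ and bounded coefficients. It is therefore bounded below by a constant.

It follows that $\partial g/\partial\omega_i\ge(\Lambda-C)/\sqrt d$ on $\{-1,1\}^d$, and by multilinearity on $[-1,1]^d$. We fix $\Lambda>C$. Then $m$ is strictly increasing, and this remains true if a block is omitted. Moreover, $\int|\nabla m|^2\le1$ for small $c_0$.

The functions $\Psi_A=\binom br^{-1/2}\sum_{S\subset A,|S|=r}\varphi_S$ are orthonormal for disjoint sets $A$, and

$$(4.2)\qquad\langle m,\Psi_{A_a}\rangle=c_1\lambda,\qquad c_1=3^{-r/2}c_0 .$$

Thus for $|S|=r$ the coefficient $\langle m,\varphi_S\rangle$ equals $\theta=c_1\lambda\binom br^{-1/2}$ if $S$ lies in a block, and $0$ otherwise.

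**Example 4.2** *(the errors).* Let $\omega$ be uniform on $\{-1,1\}^d$. The *level* $j$ part of a function of $\omega$ is its projection onto the monomials in $j$ distinct variables. We construct a random variable $\xi$ whose conditional distribution given $\omega$ depends symmetrically on $(\omega_i)_{i\in A}$ only. It satisfies $E|\xi|^q\le C_q$ for all $q$, and

$$(4.3)\qquad E[\xi\mid\omega]=h_A,\qquad E[\xi^p\mid\omega]\text{ has no part at levels }1,\dots,r-1\quad(1\le p\le r).$$

This is a moment matching construction in the spirit of Diakonikolas et al. (2017).

Polynomials $u$ of degree less than $r$ in independent signs satisfy $\|u\|_2\le C\|u\|_1$ [see O'Donnell (2014), Chapter 9]. Apply the Hahn-Banach theorem to the functional $u\mapsto E[u(2h_A)^p]$. It gives a function $f_p$ of $(\omega_i)_{i\in A}$ with $|f_p|\le C$ which agrees with $(2h_A)^p$ at all levels below $r$. We may take $f_p$ symmetric and $f_1=0$.

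Put $y_l=\Lambda'(l-r/2)$ for $0\le l\le r$, and solve the Vandermonde system

$$\sum_l\delta_l=0,\qquad\sum_l\delta_ly_l^p=-f_p(\omega)\quad(1\le p\le r).$$

For a large constant $\Lambda'$ the numbers $(r+1)^{-1}+\delta_l$ are probabilities on the points $y_l$. Draw $\xi$ from this distribution with probability $1/2$, and set $\xi=2h_A$ otherwise. Then (4.3) holds.

Given $\omega$, draw independently:

- such variables $\xi_a$ for the blocks $A_a$;
- coordinates $X^i$ with densities $1+\omega_i(2x-1)$ on $[0,1]$;
- a variable $\varepsilon_0$ with density $f(y)\propto(1+y^2)^{-3}$.

Define

$$(4.4)\qquad Z=c_0\Big(\frac\Lambda{\sqrt d}\sum_i\omega_i+\lambda\sum_a\xi_a+\varepsilon_0\Big).$$

Then $X$ is uniform and $E[Z\mid X]$ is given by (4.1). The $\xi_a$ are independent and centered, so $EZ^4\le1$ for small $c_0$. This distribution belongs to $\mathcal P$. So does the distribution in which $\xi_1$ is replaced by a copy independent of everything else.

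**Remark 4.3.** Let $b=\lfloor\sqrt d\rfloor$, so that $\theta^2\asymp d^{-\kappa}$. For this family the exponent in (3.2) is exact for each $D$.

Split the sample into $D$ parts, and estimate $\langle m,\varphi_S\rangle$, $|S|=r$, by $\theta^{1-D}$ times the product of the $D$ means of $Z\varphi_S(X)$. The linear part of $m$ is known. This estimate is unbiased and has degree $D$. With $x=CDd^\kappa/n$, its risk is at most

$$C\{(1+x)^D-1+d^{\kappa-1}x^D\},$$

which tends to zero if $n/(D^2d^{\kappa+(\kappa-1)/D})\to\infty$.

**Remark 4.4.** The family is statistically easy. It contains at most $d^d$ regression functions $m'$, and the variables $Zm'(X)$ have bounded variance. Medians of means therefore estimate all $\langle m,m'\rangle$ with uniform error $O(\sqrt{d\log d/n})$. Maximizing the estimate of $2\langle m,m'\rangle-\|m'\|^2$ is consistent as soon as $n/(d\log d)\to\infty$. The same holds in model (3.3). Thus the lower bounds of Section 3 reflect a cost of computation, and they are not minimax bounds for unrestricted estimates.

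## 5 Appendix: Proofs

In Sections 5.1 and 5.2, step functions refer to the $N^d$ cells and constants may depend on $k$ and $N$. We use hypercontractivity [see O'Donnell (2014), Chapter 10]: a step function $u$ of order $j$ satisfies

$$(5.1)\qquad\|u\|_q\le C(j,N,q)\|u\|\qquad(2\le q<\infty).$$

### 5.1 Proof of Theorem 2.1.

We argue by contradiction and therefore work with sequences, along which $d$ may vary. All limits are taken along a fixed free ultrafilter.

Let $\mathcal H_c$ be the Hilbert space of bounded sequences of tensors of order $c$. Its inner product is the limit of the inner products, and sequences of limiting norm zero are identified with $0$. A *cut* divides the slots into two nonempty sets and turns a tensor into a matrix.

Call $R\in\mathcal H_c$ *irreducible* if its operator norm across every cut tends to zero. For $c=1$ this is no restriction. The irreducible tensors form the orthogonal complement of all products across cuts, and we denote the projection onto them by $P$.

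Call $R$ *diffuse* if, in addition, the largest norm of a subarray obtained by fixing one index tends to zero. This is automatic for $c\ge2$.

Decompositions of polynomials into such pieces go back to De and Servedio (2014) and Kane (2017). Their Gaussian behaviour is the fourth moment phenomenon of Nualart and Peccati (2005). We prove the versions needed here.

**Lemma 5.1.** *For a partition $\pi$ of the slots, let $\mathcal H_\pi$ be the closed span of the products $\bigotimes_{A\in\pi}R_A$ with irreducible factors. Then $\mathcal H_c$ is the orthogonal sum of the spaces $\mathcal H_\pi$.*

*Moreover, let $\mathcal F_A(W)$ consist of the contractions of $W\in\mathcal H_c$ with bounded tensors over the slots outside $A$. The component $W_\pi$ lies in the closed span of the products with $R_A\in P\mathcal F_A(W)$.*

*Proof.* The spaces span $\mathcal H_c$ by induction on $c$.

If $\pi\ne\pi'$, a block of one partition, say $A\in\pi$, is split by a block $A'\in\pi'$. Across the cut defined by $A'$, a generator of $\mathcal H_\pi$ has vanishing operator norm, whereas a generator of $\mathcal H_{\pi'}$ has rank at most one. Hence they are orthogonal.

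Finally, $\mathcal H_\pi$ is the Hilbert tensor product of the spaces of irreducible tensors on its blocks. If an irreducible $R_A$ is orthogonal to $P\mathcal F_A(W)$, then $W$ is orthogonal to every product containing $R_A$. This proves the last assertion. $\square$

**Lemma 5.2.** *Let $u\ge0$ be an $L^2$-bounded sequence of step functions of order $2s+1$.*

*(i) If $R$ is diffuse of order $c>s$, then the contraction of $T_j(u)$ with $R$ vanishes for all $j\ge c$.*

*(ii) If $R_1,\dots,R_p$ are diffuse with orders $c_1+\dots+c_p=2s+1$, then $\langle T_{2s+1}(u),R_1\otimes\dots\otimes R_p\rangle=0$.*

*Proof.* Let $\mathcal A$ consist of the sequences of step functions with bounded order and bounded norm, modulo those of limiting norm zero. By (5.1) it is an algebra. The limiting integral $E$ is well defined on $\mathcal A$, and $Ef^2=0$ implies $f=0$.

For $\alpha=(i,a)$ let $\partial_\alpha f=E_i[\psi_\alpha f]$, and let $\partial_\beta$ denote compositions. These operators commute, and $\partial_\beta=0$ if a coordinate is repeated. For a diffuse $R$ of order $c$ define

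$$\partial_R=\sum_\beta R(\beta)\partial_\beta,\qquad q_R=\sum_\beta R(\beta)\psi_\beta .$$

The coefficient tensors of $\partial_Rf$ are the contractions of those of $f$ with $R$. Hence $\partial_R$ acts on $\mathcal A$, lowers the order by $c$, and satisfies

$$(5.2)\qquad E[q_Rf]=E[\partial_Rf].$$

We may assume that $R$ vanishes when a coordinate is repeated. Indeed, deleting the entries with $i_l=i_{l'}$ amounts to subtracting the average of $\sigma_{i_l}\sigma_{i_{l'}}R(\beta)$ over independent signs $\sigma_i$. These sign changes preserve the norms in the definition of a diffuse tensor.

*We first show that $\partial_R$ is a derivation of $\mathcal A$.* Expanding $f=E_if+\sum_a\psi_{(i,a)}\partial_{(i,a)}f$, and likewise $g$, gives

$$\partial_{(i,a)}(fg)=g\,\partial_{(i,a)}f+f\,\partial_{(i,a)}g+\sum_{a',a''}\gamma_{aa'a''}(x_i)\,\partial_{(i,a')}f\,\partial_{(i,a'')}g$$

with bounded functions $\gamma_{aa'a''}$. Apply this identity in each slot of $R$. In every resulting term, each slot acts on $f$, on $g$, or on both. Two of the terms are $g\,\partial_Rf$ and $f\,\partial_Rg$.

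Put $\Gamma(f)^2=\sum_{j\le c}\sum_{\beta\in I^j}(\partial_\beta f)^2$. Any other term in which no slot acts on both functions is bounded pointwise by $\Gamma(f)\Gamma(g)$ times the operator norm of $R$ across a cut.

If some slots act on both functions, fix their indices and apply the Cauchy-Schwarz inequality to the other slots. Then apply it to the fixed indices. This gives the bound $C\Gamma(f)\Gamma(g)$ times the largest norm of a subarray of $R$ with one index fixed.

By (5.1) we have $\|\Gamma(f)\|_4^2\le\sum_\beta\|\partial_\beta f\|_4^2\le C\|f\|^2$. Therefore all these terms vanish in $\mathcal A$.

*Next we derive a positivity property.* Let $R'$ be diffuse of order $c'$. Then $\partial_Rq_{R'}$ is zero for $c>c'$, constant for $c=c'$, and zero for $c<c'$ because $R'$ is irreducible.

For diffuse $R_l$ and real $t_l$ put $\partial=\sum t_l\partial_{R_l}$ and $q=\sum t_lq_{R_l}$. Then $\partial q$ is a constant, which equals $\sigma^2=Eq^2$ by (5.2). Define Hermite polynomials by $H_0=1$ and $H_{j+1}(y)=yH_j(y)-\sigma^2H_j'(y)$. The derivation property and (5.2) give

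$$E[H_{j+1}(q)f]=E[H_j(q)\partial f].$$

Expanding an arbitrary polynomial $H$ in this basis, we obtain

$$E[H(q)f]=\sum_j\frac{EH^{(j)}(G)}{j!}\,E[\partial^jf],\qquad G\sim\mathcal N(0,\sigma^2).$$

Only indices $j$ up to the order of $f$ contribute. Take

$$H(y)=e^{-\sigma^2/2}\Big(\sum_{l\le\nu}\frac{(y/2)^l}{l!}\Big)^2\ge0$$

and let $\nu\to\infty$. Then $EH^{(j)}(G)\to1$, so $E[e^\partial f]\ge0$ whenever $f\ge0$.

Since $\partial$ is a locally nilpotent derivation, $e^\partial$ is an automorphism of $\mathcal A$. The choice $f=(e^{-\partial}g)^2u$ yields

$$(5.3)\qquad E[g^2e^\partial u]\ge0\qquad\text{for all }g\in\mathcal A .$$

In case (i) we have $\partial_R^2u=0$, because $2c>2s+1$. Thus $E[g^2u]+tE[g^2\partial_Ru]\ge0$ for all real $t$, which forces $E[g^2\partial_Ru]=0$. Taking $g=1\pm\partial_Ru$ gives $\partial_Ru=0$.

In case (ii) apply (5.3) with $g=1$ and $\partial=\sum_lz^{c_l}t_l\partial_{R_l}$. The result is a nonnegative polynomial in $z\in\mathbb R$ of degree at most $2s+1$. Its coefficient of $z^{2s+1}$ therefore vanishes for all $t_1,\dots,t_p$. In that coefficient, the monomial $t_1\cdots t_p$ is multiplied by $E[\partial_{R_1}\cdots\partial_{R_p}u]$, which is the asserted inner product. $\square$

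We now prove the theorem. The case $v_\alpha=0$ is trivial, so we normalize $v_\alpha=1$. Put $u=\partial_\alpha\bar m$, so that $T_j(\alpha,\cdot)=T_{j-1}(u)$.

The function $u$ is a linear combination, with bounded coefficients, of the $N-1$ increments of $\bar m$ between adjacent cells of the $i$th coordinate. Each increment has constant sign, order $k-1\le2s+1$, and norm at most $2\sqrt N$. By linearity both conclusions of Lemma 5.2 hold for $u$. Conclusion (i) also passes to all sections.

Suppose that (a) fails for some $\eta$. Since $|U|\le C$, there is a sequence of sections of a fixed order $j$ with $\operatorname{dist}(U,\mathcal S_j(V))\ge\eta$, along which the maximum in (a) tends to zero.

Let $\mathcal V_c\subset\mathcal H_c$ be the closed subspace represented by bounded sequences in $\mathcal S_c(V)$. These spaces are stable under tensor products and permutations of slots. Let $\mathcal F_c$ consist of the contractions of the symmetric tensor $U$ to $c$ slots. By assumption $\mathcal F_c\subset\mathcal V_c$ for $c\le\min(s,j)$.

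We claim that $P\mathcal F_c\subset\mathcal V_c$ for all $c\le j$. For $c>s$ we have $P\mathcal F_c=\{0\}$ by (i). For $c\le s$ use induction, and let $W\in\mathcal F_c$. Contractions of $W$ are contractions of $U$. Hence Lemma 5.1 gives $W_\pi\in\mathcal V_c$ for every partition with at least two blocks. Subtracting these components from $W\in\mathcal V_c$ shows that $PW\in\mathcal V_c$.

A further application of Lemma 5.1 now gives $U\in\mathcal V_j$, a contradiction.

If (b) fails, there is a sequence along which the maximum in (b) tends to zero, while the restricted tensor $W$ is nonzero in $\mathcal H_{2s+1}$. Every contraction of $W$ to a single slot is then diffuse. By Lemma 5.1, $W$ has a nonzero inner product with a product of diffuse tensors. Restricting each factor to indices outside $J$ keeps it diffuse and allows us to replace $W$ by $T_{2s+1}(u)$. This contradicts (ii). $\square$

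### 5.2 Proof of Theorem 3.1.

Let $\tilde T_j=E\hat T_j^{(h)}$, with sections $\tilde U$, and put $G_{U,c}=\tilde U^{[c]}(\tilde U^{[c]})^\top$. Bessel's inequality and $EZ^4\le1$ give

$$(5.4)\qquad|\tilde T_j|^2\le j!,\qquad|\tilde T_j-T_j|^2\le j!\,K^{-2}.$$

We also allow $c=0$ in (2.2), which gives the statistic of Step 2.

**Lemma 5.3.** *If $n\ge\max(3,d^\kappa)$, there is a random variable $\zeta\ge0$ with $E\zeta^2\le C_Kd^s\log d/n$ such that, for all sections $U$ and all $0\le c\le s$ not exceeding the order of $U$,*

$$\|\hat G_{U,c}-G_{U,c}\|_{op}\le\zeta|\tilde U|+\zeta^2 .$$

*Proof.* We use Theorem I of Tropp (2016). If $Y$ is a sum of independent centered $p_1\times p_2$ matrices $Y_t$ and $\ell=\log(p_1+p_2)$, then

$$(5.5)\qquad E\|Y\|_{op}^2\le C\ell\max\{\|EYY^\top\|_{op},\|EY^\top Y\|_{op}\}+C\ell^2E\max_t\|Y_t\|_{op}^2 .$$

Fix $c$, and let constants depend on $K$. The matrix $\Delta_h=(\hat U^{(h)}-\tilde U)^{[c]}$ has at most $Cd^c$ rows and $Cd^{2s-c}$ columns. It is a mean of independent copies of a centered matrix $\Xi$. By (5.1),

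$$(5.6)\qquad\|\langle\Xi,W\rangle\|_q\le C_q|W|\qquad\text{for all }W\text{ and }q\ge2 .$$

For each section, let $W_U$ be a fixed matrix of the same shape with $\|W_U\|_{op}\le1$. We claim that

$$(5.7)\qquad E\max_U\|\Delta_hW_U^\top\|_{op}^2\le\frac{Cd^c\log d}n,\qquad E\max_U\|\Delta_h\|_{op}^2\le\frac{Cd^{2s-c}\log d}n .$$

Apply (5.5) to the block diagonal matrix formed by the at most $Cd^2$ sections. For a unit vector $y$, (5.6) gives

$$E|W_U\Xi^\top y|^2\le C|W_U|^2\le Cd^c,\qquad E|\Xi W_U^\top y|^2\le Cd^c .$$

This bounds the first term of (5.5).

By (5.6) and Minkowski's inequality, $|\Xi W_U^\top|$ has $L^q$-norm at most $C_qd^c$. Take $q=12\kappa$ and use $d^c/n\le n^{-1/\kappa}$. The expected maximum in (5.5) is then at most

$$C(nd^2)^{2/q}\frac{d^{2c}}{n^2}\le Cd^{-1/2}\,\frac{d^c}n .$$

This proves the first bound in (5.7). The second follows in the same way, since the two variances are at most $Cd^{2s-c}$ and $|\Xi|$ has $L^q$-norm at most $C_qd^s$.

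Finally,

$$\hat G_{U,c}-G_{U,c}=\Delta_1(\tilde U^{[c]})^\top+\tilde U^{[c]}\Delta_2^\top+\Delta_1\Delta_2^\top .$$

For the first two terms use (5.7) with $W_U$ proportional to $\tilde U^{[c]}$. For the last term condition on the second subsample and take $W_U$ proportional to $\Delta_2$. Together with the Cauchy-Schwarz inequality this gives

$$E\max_U\|\Delta_1\Delta_2^\top\|_{op}\le Cd^s\log d/n,$$

and the lemma follows. $\square$

The $(M+1)$th eigenvalue of $G_{U,c}$ is at most $|\tilde U|^2/M$. By Weyl's inequality the spaces of Step 3 therefore satisfy

$$(5.8)\qquad\|(1-\Pi_c)\tilde U^{[c]}\|_{op}^2\le\frac{|\tilde U|^2}M+2\|\hat G_{U,c}-G_{U,c}\|_{op}\le\frac{2|\tilde U|^2}M+3M\zeta^2 .$$

Similarly, one of the $L$ sections selected in Step 2 has $|\tilde U|^2\le|\tilde T_k(\alpha,\cdot)|^2/L$. Hence

$$(5.9)\qquad\max_{\alpha'\notin J_\alpha}|\tilde T_k(\alpha,\alpha',\cdot)|^2\le\frac{2|\tilde T_k(\alpha,\cdot)|^2}L+3L\zeta^2 .$$

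The risk is bounded by the sum of four contributions.

1. Poincaré's inequality on each cell gives $\|m-\bar m\|^2\le(\pi N)^{-2}$.

2. Products without constrained indices contribute at most $K^{-2}+C_K(1+d_0^k)/n$.

3. For the coefficients set to zero we use Theorem 2.1(b) with a parameter $\eta_0$, together with (5.4) and (5.9). They contribute at most
$$2Nk\eta_0^2+C(\eta_0)\{L^{-1}+K^{-2}+Ld\,E\zeta^2\}.$$

4. At most $k+L$ sections remain at each $\alpha$. The spaces $\mathcal S_j(V)$ have dimension bounded in terms of $k$ and $M$, and they are independent of the third subsample. By Theorem 2.1(a), (5.4), (5.6) and (5.8),
$$E\sum_U|\check U-U|^2\le2Nk(k+L)\eta^2+C(\eta)\{M^{-1}+K^{-2}+LMd\,E\zeta^2\}+C(K,L,M)\frac dn .$$

Choose $N,\eta_0,L,\eta,M,K$ in this order so that the terms not involving $n$ or $\zeta$ sum to at most $\epsilon/2$. Since $d\,E\zeta^2\le C_Kd^\kappa\log d/n$, the other terms sum to at most $\epsilon/2$ under (3.1). $\square$

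### 5.3 Proof of Theorem 3.2.

Use Examples 4.1 and 4.2 with $b=\lfloor\sqrt d\rfloor$ and uniformly random disjoint blocks, so that $\lambda^2\asymp d^{-1/2}$. Let $\rho$ be the maximal risk of $\tilde m$ over both kinds of distributions in Example 4.2. We may assume $\rho\le1$. Bessel's inequality and the exchangeability of the blocks give

$$(5.10)\qquad B\,E\langle\tilde m-m,\Psi_{A_1}\rangle^2\le\rho .$$

In view of (4.2), it suffices to show that $B(E\langle\tilde m,\Psi_{A_1}\rangle)^2\le c_1^2/4$.

Condition on $A_2,\dots,A_B$. Then $A=A_1$ is uniform among the $b$-subsets of a set of at least $d/2$ coordinates. Let $Q$ be the distribution in which $\xi_1$ is replaced by an independent copy. It does not depend on $A$, and $E_Q\|\tilde m\|^2\le4$.

Put $Y=\lambda\xi_1+\varepsilon_0$ and $O=(\omega,X,\xi_2,\dots,\xi_B)$. The observation $(X,Z)$ is a function of $(O,Y)$. Given $O$, the variable $Y$ has density

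$$p_A(y\mid\omega)=E[f(y-\lambda\xi_1)\mid\omega].$$

Under $Q$ it is independent of $O$, with density $p_0(y)=Ep_A(y\mid\omega)$. Put

$$\ell_A=p_A/p_0-1,\qquad\chi(A,A')=E_Q[\ell_A\ell_{A'}],\qquad w=|A\cap A'| .$$

The density $f$ satisfies $|f^{(p)}(y-z)|\le C_p(1+z^2)^3f(y)$, and $p_0\ge f/C$. Expand $f(y-\lambda\xi_1)$ to order $r$ and use (4.3). Uniformly in $y$, the function $\ell_A$ of $\omega$ has squared norm at most $C\lambda^2$. Its part at levels below $r$ comes only from the remainder and has squared norm at most $C\lambda^{2r+2}$.

By symmetry, the level $j$ parts of $\ell_A$ and $\ell_{A'}$ have correlation $\binom wj/\binom bj\le(w/b)^j$. Consequently

$$(5.11)\qquad0\le\chi(A,A')\le C\lambda^2(w/b)^r+C\lambda^{2r+2}\le Cd^{-\kappa}(1+w)^r .$$

Likewise $0\le\langle\Psi_A,\Psi_{A'}\rangle\le(w/b)^r$.

The likelihood ratio of the sample is the bounded function $\prod_t(1+\ell_A(O_t,Y_t))$. Given $O_1,\dots,O_n$, all mixed differences of $\tilde m$ in more than $D$ of the variables $Y_t$ vanish. Hence so do its Hoeffding components of order greater than $D$. Since $E_Q[\ell_A\mid O]=0$, we may replace the likelihood ratio in the expectation of $\tilde m$ by

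$$\mathcal L_A=\sum_{\tau\subset\{1,\dots,n\},\ |\tau|\le D}\ \prod_{t\in\tau}\ell_A(O_t,Y_t).$$

Average over $A$, and let $A'$ be an independent copy. The Cauchy-Schwarz inequality gives

$$(5.12)\qquad\big(E\langle\tilde m,\Psi_A\rangle\big)^2=\big(E_Q\langle\tilde m,E_A[\mathcal L_A\Psi_A]\rangle\big)^2\le4\,E_{A,A'}\Big[\langle\Psi_A,\Psi_{A'}\rangle\sum_{j=0}^D\binom nj\chi(A,A')^j\Big].$$

We have $E\binom wj\le\binom bj(2b/d)^j\le2^j/j!$, and therefore $E2^w\le e^2$. This implies

$$E(1+w)^{r(j+1)}\le C(CD^r)^j\qquad(0\le j\le D).$$

Insert this and (5.11) into (5.12), and note that $Bb^{-r}\le Cd^{1-\kappa}$. Under (3.2) we obtain

$$B\big(E\langle\tilde m,\Psi_A\rangle\big)^2\le Cd^{1-\kappa}\sum_{j=0}^D\Big(\frac{CnD^r}{d^\kappa}\Big)^j\le Cd^{1-\kappa}+C\sum_{j\ge1}(Cc)^j .$$

Since $\kappa\ge2$, this is at most $c_1^2/4$ for small $c$ and large $d$. The bound is uniform in $A_2,\dots,A_B$, so (5.10) yields $\rho\ge c_1^2/4$. $\square$

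### 5.4 Proof of Theorem 3.3.

By adding auxiliary Gaussian noise, (3.3) can be turned into three independent copies with variance $3/n$. They replace Step 1. Their errors can be written as means of $n$ independent Gaussian arrays satisfying (5.6). Thus Section 5.2 applies with $\tilde T_j=T_j$, which proves the first assertion.

For the converse we may assume $\delta\le1/2$ and $n=\lfloor d^{\kappa-\delta}\rfloor$, because noise can be added. Suppose that a polynomial time estimate $\tilde m$ has maximal risk at most $c$. Use Example 4.1 with $b=\lfloor d^{1/2-\delta/(4\kappa)}\rfloor$. Since $\theta^2\asymp(db^{r-1})^{-1}$, we have

$$(5.13)\qquad\mu:=\theta\sqrt{2n}\le Cd^{-\delta/4},\qquad\sqrt n/B\ge d^{1/8}$$

for large $d$.

Let an $r$-uniform hypergraph on $v=d-(B-1)b\ge d/2$ vertices be given, with or without a planted clique $A_1$ of size $b$. Choose $A_2,\dots,A_B$ at random, and identify the vertices with the remaining coordinates.

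*Transformation to Gaussian data.* We use the device of Ma and Wu (2015) and Brennan et al. (2018). Let $\phi_\mu$ be the $\mathcal N(\mu,1)$ density. Replace each present edge by a draw from $\phi_\mu$. Replace each absent edge by a draw from the density proportional to $(2\phi_0-\phi_\mu)_+$, which is easily sampled by rejection.

The negative part of $2\phi_0-\phi_\mu$ has mass at most $C\exp(-1/(C\mu^2))$. Up to total variation $o(1)$ we therefore obtain independent normal variables of unit variance, with mean $\mu$ on the clique and $0$ elsewhere. After rescaling, adding and subtracting fresh noise gives two independent arrays $(Y_S)$ and $(Y_S')$. Their entries have variance $1/n$, with mean $\theta$ on the clique and $0$ elsewhere.

*Simulation of model (3.3).* Let $z_S$ be the vector of coefficients of $\varphi_S$ in the step function basis on the coordinates $S$. Then $|z_S|\le1$. For each $r$-set $S$ of vertices, form $Y_Sz_S$ and add centered normal noise with covariance $n^{-1}(1-z_Sz_S^\top)$.

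All other coefficients of (4.1) are known, so their observations can be simulated directly. If a clique is present, we have produced model (3.3) for the function (4.1) with exchangeable blocks.

*The test.* Compute $\tilde m$ and $a_S=\langle\tilde m,\varphi_S\rangle$ for the $r$-sets of vertices. Declare a clique if

$$\sqrt n\sum_Sa_SY_S'>|a|\log d .$$

Without a clique this event has probability $o(1)$, because $Y'$ is independent of $a$.

With a clique, (5.10) holds with $\rho=c$. By Markov's inequality, with probability at least $1-4c/c_1^2-c$ we have

$$\langle\tilde m,\Psi_{A_1}\rangle\ge c_1\lambda/2\qquad\text{and}\qquad|a|\le\|\tilde m\|\le2 .$$

On this event $\sqrt n\sum_Sa_SY_S'/|a|$ is conditionally normal, with variance one and mean at least $c_1^2\sqrt n/(4B)$. By (5.13) it exceeds $\log d$ with probability tending to one.

For small $c=c(k)$ the sum of the two error probabilities is thus eventually below $1/4$, contrary to the conjecture. $\square$
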